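# SAMPLE COMPLEXITY OF STOCHASTIC MULTIOBJECTIVE PROGRAMS WITH LIPSCHITZ MONOTONE VARIATIONAL INEQUALITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many samples guarantee that every solution of the sample average approximation (SAA) of a parametric monotone variational inequality has true gap at most \(\varepsilon\), for all parameters at once. The random mapping is assumed to be Lipschitz and monotone on the whole space and bounded on the feasible set, which is known, convex and compact. The answer is \(m/\varepsilon+(n+1)/\varepsilon^2\), where \(m\) is the dimension of the equilibrium and \(n\) that of the parameter. Uniform convergence gives only \((m+n)/\varepsilon^2\). No strong monotonicity, uniqueness, differentiability or constraint qualification is needed. The proof shows that near the solution set the random mapping is affine, with a matrix of polylogarithmic norm, up to a remainder of small Gaussian width. We deduce bounds for smooth saddle point problems and for Pareto fronts of relaxed multiobjective programs whose objectives are convex in the equilibrium. Examples show that the order \(m/\varepsilon^2\) returns if one nonlinear convex constraint is sampled, or if monotonicity holds only on the feasible set.

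*2020 Mathematics Subject Classification.* Primary: 90C15, 90C33; Secondary: 90C29, 46B09.

*Key words and phrases.* Sample complexity, monotone variational inequality, sample average approximation, Pareto front, Gaussian width.

## 1. Introduction.

This paper concerns the stochastic multiobjective program

\[
\begin{aligned}
\min\quad &\bar\phi(x,y):=\mathbb E[\phi(x,y,\xi)]\\
\text{s.t.}\quad &y\in\Gamma,\quad \langle \bar F(x,y),z-y\rangle\ge0\quad\forall z\in\Gamma,\\
&(x,y)\in C,
\end{aligned}\tag{P}
\]

where \(x\in\mathbb R^n\), \(y\in\mathbb R^m\), \(\phi\) has \(l\) components and \(\bar F(x,y):=\mathbb E[F(x,y,\xi)]\). The sets \(\Gamma\) and \(C\) are compact and convex, and \(F\) is monotone in \(y\).

For instance, a road authority sets a few tolls \(x\) to balance revenue against emissions, and drivers respond with equilibrium route flows \(y\). Here \(m\) is much larger than \(n\), and the equilibrium is usually not unique. Since (P) optimizes over all equilibria, an approximation has to be reliable for all of them.

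Given independent copies \(\xi^1,\dots,\xi^N\) of \(\xi\), let \(\hat\phi^N\) and \(\hat F^N\) be the sample averages of \(\phi\) and \(F\). The approximating problem is

\[
\begin{aligned}
\min\quad &\hat\phi^N(x,y)\\
\text{s.t.}\quad &y\in\Gamma,\quad \langle \hat F^N(x,y),z-y\rangle\ge0\quad\forall z\in\Gamma,\\
&(x,y)\in C.
\end{aligned}\tag{SAA-P}
\]

Pang, Meng and Wang [10] studied this scheme, allowing \(\Gamma\) to be sampled too. Their treatment of optimal solutions rests on the convergence of sampled equilibria to true ones under a rank condition [10, Proposition 9]. It does not say how large \(N\) must be. For SAA in multiobjective optimization without equilibrium constraints, see [5, 9].

The standard route to finite sample bounds is uniform convergence of \(\hat F^N\) [14, 17], which takes about \((m+n)/\varepsilon^2\) samples. The dependence on \(m\) disappears for strongly convex-concave saddle problems [19], and for algorithms that produce one particular approximate solution [1, 7]. Those results do not control all sampled equilibria of a merely monotone problem.

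For convex minimization the corresponding question has been settled. Shalev-Shwartz et al. [13] showed that the dimension cannot be avoided. Feldman [4] proved that controlling all sample minimizers needs order \(m/\varepsilon\) samples, and that uniform convergence needs order \(m/\varepsilon^2\). Carmon, Livni and Yehudayoff [2] then proved that \(m/\varepsilon+1/\varepsilon^2\) samples suffice up to a logarithm, even for nonsmooth functions. This is the closest earlier result. Its proof subtracts a tangent plane and uses the nonnegativity of the remainder. A monotone mapping, however, has a skew part that the nonnegative quantity \(\langle F(y)-F(z),y-z\rangle\) does not detect.

We prove that, up to logarithmic factors,

\[
N\approx \frac m\varepsilon+\frac{n+1}{\varepsilon^2}
\]

samples are sufficient, and in the worst case necessary, when \(F\) is Lipschitz and monotone on the whole space, bounded on \(\Gamma\), and \(\Gamma\) is known. To our knowledge the upper bound is new even for smooth convex-concave saddle problems with no parameter.

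The main step is a linearization theorem. Monotonicity makes \(F(x,\cdot,\xi)\) approximately affine in mean square on the set of approximate equilibria. An approximately affine vector-valued map need not be uniformly close to an affine one (compare Kalton and Peck [8]). We show that in our setting it is close in Gaussian width to an affine map whose matrix has polylogarithmic norm for every \(\xi\). Matrix concentration then handles the affine part, and chaining handles the rest.

Section 2 collects tools. Section 3 proves the linearization theorem, the sample size bound and its consequences for (P). Section 4 gives the lower bounds.

## 2. Preliminaries.

We write \(|\cdot|\) for the Euclidean norm and \(\mathbb B_k\) for the closed unit ball of \(\mathbb R^k\). Matrices carry the operator norm. The letter \(\kappa\) denotes absolute constants, and \(a\lesssim b\) means \(a\le\kappa b\). For a function \(h\) on a set \(K\), put \(\operatorname{osc}_Kh=\sup_Kh-\inf_Kh\).

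For \(y\in\Gamma\), the gap and the dual gap are

\[
\theta(x,y)=\max_{z\in\Gamma}\langle\bar F(x,y),y-z\rangle,\qquad
\theta^*(x,y)=\max_{z\in\Gamma}\langle\bar F(x,z),y-z\rangle .
\]

The sampled gap \(\theta_N\) is defined as \(\theta\), with \(\hat F^N\) in place of \(\bar F\). The true and sampled equilibria are the zeros of \(\theta\) and \(\theta_N\). If \(\bar F\) is continuous and monotone in \(y\), then \(0\le\theta^*\le\theta\), and the two functions have the same zeros by Minty's lemma. The function \(\theta^*\) is convex in \(y\).

Let \(H\) be a finite dimensional Hilbert space and \(\zeta\) a standard Gaussian vector in \(H\). We use the following known inequalities.

**Proposition 1.**

(i) *(Dudley [16]) If \(S\subset H\) is a \(b\)-Lipschitz image of a subset of \(\mathbb B_k\) and \(\|s\|\le r\) on \(S\), then \((\mathbb E\sup_{s\in S}\langle\zeta,s\rangle^2)^{1/2}\lesssim r\sqrt{k\log(2+b/r)}\).*

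(ii) *(Sudakov [16]) If \(\mathbb E\operatorname{osc}_S\langle\zeta,\cdot\rangle\le W\), then \(\operatorname{diam}S\lesssim W\). For each \(j\ge1\), the set \(S\) contains a \(\kappa W2^{-j/2}\)-net of at most \(2^{2^j}\) points.*

(iii) *(Urysohn [12]) Among convex bodies \(S\) of given volume, balls minimize \(\mathbb E\max_{s\in S}\langle\zeta,s\rangle\).*

(iv) *(Bernstein [11]) If \(V_1,\dots,V_N\) are iid Euclidean vectors with \(|V_i|\le b\) and \(\mathbb E|V_i|^2\le\sigma^2\), then for \(u>0\), with probability at least \(1-2e^{-u}\),*
\[
\Big|\frac1N\sum_iV_i-\mathbb EV_1\Big|\lesssim\sigma\sqrt{u/N}+bu/N .
\]

(v) *(Matrix Hoeffding [15]) If \(A_1,\dots,A_N\) are iid \(m\times m\) matrices of norm at most \(b\), then \(\mathbb E\|N^{-1}\sum_iA_i-\mathbb EA_1\|\lesssim b\sqrt{\log(2m)/N}\).*

For a map \(f\) from \(H\) to a normed space, let \(\|f\|_2=(\mathbb E\|f(\zeta)\|^2)^{1/2}\) and

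\[
P_\rho f(h)=\mathbb Ef\big(\rho h+\sqrt{1-\rho^2}\,\zeta\big),\qquad
\Pi f(h)=\mathbb E[\langle\zeta,h\rangle f(\zeta)] .
\]

Each \(P_\rho\), \(|\rho|\le1\), is a contraction for \(\|\cdot\|_2\), and \(\Pi\) projects onto the linear maps. The next lemma is Pisier's \(K\)-convexity estimate [12, Chapter 2]. We recall the known argument because we need the operator \(Q\) itself.

**Lemma 2.1.** *There is a signed measure \(\mu\) on \([-\frac12,\frac12]\), of total variation \(M\lesssim\log(2m)\), such that \(Q=\int P_\rho\,d\mu(\rho)\) fixes every linear map and*

\[
\|(Q-\Pi)f\|_2\le\tfrac12\|f\|_2
\]

*whenever \(f\) takes values in a normed space of dimension at most \(m\). In particular, \(\|\Pi f\|_2\le(M+1)\|f\|_2\).*

*Proof.* Bernstein's polynomial inequality gives \(|p'(0)|\le2k\max_{[-1/2,1/2]}|p|\) when \(\deg p\le k\). By the Hahn–Banach theorem there is \(\mu\), of total variation at most \(2k\), with \(\int p\,d\mu=p'(0)\) for these polynomials.

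The operator \(P_\rho\) multiplies Hermite polynomials of degree \(j\) by \(\rho^j\). Thus \(Q-\Pi\) annihilates the degrees \(j\le k\), and its norm on Hilbert-valued maps is at most \(2k2^{-k}\). By John's theorem, passing to a normed space of dimension at most \(m\) costs a factor \(\sqrt m\). Choose \(k\lesssim\log(2m)\) with \(2k2^{-k}\sqrt m\le\frac12\). \(\square\)

The following is a form of the Hyers–Ulam theorem [6], with the logarithmic constant of Cholewa [3].

**Lemma 2.2.** *Let \(h\) be continuous on a compact convex set \(K\subset\mathbb R^m\), and suppose that*

\[
|h(ty+(1-t)y')-th(y)-(1-t)h(y')|\le\Delta\qquad(y,y'\in K,\ 0\le t\le1).
\]

*Then \(\operatorname{osc}_K(h-f)\lesssim\Delta\log(2m)\) for some linear function \(f\).*

*Proof.* A point of the convex hull of the graph of \(h\) is a convex combination of \(m+2\) points of the graph. Merging these in pairs shows that the convex and concave envelopes \(h_-\) and \(h_+\) differ from \(h\) by at most \(\Delta'=\lceil\log_2(m+2)\rceil\Delta\). Hence \(h_+-\Delta'\le h_-+\Delta'\). An affine function separates these two functions, and it is within \(\Delta'\) of \(h\). \(\square\)

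**Lemma 2.3.** *Let \(\zeta\) be standard Gaussian in \(\mathbb R^k\), and let \(S\ni0\) be closed and convex with \(\mathbb P(\zeta\in S)\ge e^{-3k}\). Let \(p\) be the metric projection onto \(S\). Then \(J=\mathbb E[p(\zeta)\zeta^T]\) is symmetric positive semidefinite, and \(\operatorname{tr}J\gtrsim k\).*

*Proof.* The map \(p\) is the Lipschitz gradient of the convex function \(h\mapsto\max_{s\in S}(\langle h,s\rangle-|s|^2/2)\). Integration by parts gives \(J=\mathbb E\nabla p(\zeta)\), which proves the first assertion.

Since \(\mathbb P(|\zeta|>4\sqrt k)\le e^{-9k/2}\), the set \(S'=S\cap4\sqrt k\,\mathbb B_k\) has Gaussian measure at least \(e^{-4k}\). Its volume is therefore at least that of a ball of radius \(\sqrt k/\kappa\). Proposition 1(iii) gives \(\mathbb E\max_{s\in S'}\langle\zeta,s\rangle\gtrsim k\). For \(0<a\le1\) we have \(aS'\subset S\), so

\[
\langle\zeta,p(\zeta)\rangle\ge\max_{s\in S}\big(\langle\zeta,s\rangle-|s|^2/2\big)\ge a\max_{s\in S'}\langle\zeta,s\rangle-8a^2k .
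\]

Take expectations, with \(a\) a small absolute constant. \(\square\)

## 3. Sample complexity of the SAA problem.

We first study the random mapping near the true solution set and linearize it there. We then compare the feasible sets of (P) and (SAA-P), and finally their optimal solutions.

### 3.1. Monotone mappings near the solution set.

The constants in the following assumption are normalized to one. Other values are obtained by rescaling.

**Assumption 3.1.** The set \(\Gamma\subset\mathbb B_m\) is nonempty, closed, convex and not sampled. The mapping \(F\) is measurable in \(\xi\), and for every \(\xi\) and all \(x,x'\in\mathbb B_n\):

(A1) \(F(x,\cdot,\xi)\) is monotone on \(\mathbb R^m\);

(A2) \(|F(x,y,\xi)-F(x',y',\xi)|\le|x-x'|+|y-y'|\) for all \(y,y'\in\mathbb R^m\);

(A3) \(|F(x,y,\xi)|\le1\) for all \(y\in\mathbb B_m\).

In Subsections 3.1 and 3.2 this assumption is in force, \(x\) is fixed and suppressed, and \(\xi\) takes finitely many values, each with positive probability. Let \(H\) be the space of \(\mathbb R^m\)-valued functions of \(\xi\), with \(\|h\|^2=\mathbb E|h(\xi)|^2\). Define the \(1\)-Lipschitz map

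\[
T:\mathbb R^m\to H,\qquad T(y)=F(y,\cdot).
\]

For \(0<\eta\le4\), put

\[
K_0=\{y\in\Gamma:\theta(y)\le\eta\},\qquad K=\operatorname{conv}K_0,\qquad L=\log(16m/\eta).
\]

Both sets are nonempty and compact. We may suppose that \(K\) is not a single point, as Theorem 3.1 below is trivial otherwise. We have

\[
\langle\bar F(u),u-z\rangle\le\eta,\qquad \langle\bar F(z),y-z\rangle\le\eta\qquad(u\in K_0,\ y,z\in K).\tag{1}
\]

The first inequality holds by definition. The second follows from monotonicity when \(y\in K_0\), and then for \(y\in K\) by linearity.

The next estimate is an analogue of Zarantonello's inequality for nonexpansive maps [18].

**Proposition 2.** *If \(\omega\) is a finitely supported probability measure on \(\mathbb R^m\) with mean \(c\), then*

\[
\Big\|\int T\,d\omega-T(c)\Big\|^2\le4\int\langle\bar F(u),u-c\rangle\,d\omega(u).\tag{2}
\]

*In particular, the left side is at most \(4\eta\) if \(\omega\) is supported in \(K_0\). Moreover,*

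\[
\|T(ty+(1-t)y')-tT(y)-(1-t)T(y')\|\le4\sqrt\eta\qquad(y,y'\in K,\ 0\le t\le1).\tag{3}
\]

*Proof.* Fix \(\xi\), write \(F=F(\cdot,\xi)\), and put \(e=\int F\,d\omega-F(c)\) and \(z=c+e/2\). By (A1) and (A2),

\[
\begin{aligned}
0&\le\int\langle F(u)-F(z),u-z\rangle\,d\omega\\
&=\int\langle F(u),u-c\rangle\,d\omega-\tfrac12\langle e+F(c)-F(z),e\rangle\\
&\le\int\langle F(u),u-c\rangle\,d\omega-\tfrac14|e|^2 .
\end{aligned}
\]

Averaging over \(\xi\) gives (2), and (1) gives the second assertion. For (3), write \(y,y'\) as means of finitely supported measures \(\nu,\nu'\) on \(K_0\). Apply the second assertion to \(\nu\), \(\nu'\) and \(t\nu+(1-t)\nu'\). \(\square\)

Estimate (3) holds only in mean square over \(\xi\). To use the Lipschitz property of each realization, we shall approximate \(T(y_+)-T(y_-)\) by a difference quotient at a common center \(c\):

\[
T_{c,t}(v)=\frac{T(c+tv/2)-T(c-tv/2)}t,\qquad v=y_+-y_- .
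\]

For every \(\xi\), the map \(v\mapsto T_{c,t}(v)(\xi)\) is \(1\)-Lipschitz. The next result says that one center serves many pairs.

**Proposition 3.** *Let \(\pi\) be a probability measure on \(K\), and let \(0<t\le\frac12\). There are \(c\in K\) and a compact convex set \(K_c\subset K\) with \(\pi(K_c)\ge\frac12e^{-3tm}\) such that*

\[
\|T_{c,t}(y_+-y_-)-T(y_+)+T(y_-)\|\le12\sqrt{\eta/t}\tag{4}
\]

*whenever \(y_\pm\in K\) and \((y_++y_-)/2\in K_c\).*

*Proof.* For \(c\in K\), define the compact set

\[
Z_c=\{z\in K:\ c=(1-t)u+tz\text{ for some }u\in K\text{ with }\langle\bar F(u),u-z\rangle\le3\eta\},
\]

and let \(K_c=\operatorname{conv}Z_c\).

We first choose \(c\). Let \(z\) have law \(\pi\) and mean \(\bar z\), and write \(K[s]=\bar z+s(K-\bar z)\). Let \(u\) be uniform on \(K[\frac12]\) and independent of \(z\). Volumes are taken in the affine hull of \(K\). By (1), \(\langle\bar F(u),u-z\rangle\ge-\eta\). Since \(2u-\bar z\in K\), (1) also gives

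\[
\mathbb E\langle\bar F(u),u-z\rangle=\mathbb E\langle\bar F(u),(2u-\bar z)-u\rangle\le\eta .
\]

By Markov's inequality, \(\langle\bar F(u),u-z\rangle\le3\eta\) with probability at least \(\frac12\). Given \(z\), the point \((1-t)u+tz\) is uniform on a translate of \(K[\frac{1-t}2]\) contained in \(K[\frac{1+t}2]\). Therefore

\[
\frac12\le\frac1{\operatorname{vol}K[\frac{1-t}2]}\int_{K[\frac{1+t}2]}\pi(Z_c)\,dc .
\]

So some \(c\) satisfies \(\pi(Z_c)\ge\frac12\big(\frac{1-t}{1+t}\big)^m\ge\frac12e^{-3tm}\).

To prove (4), write \((y_++y_-)/2=\sum_i\alpha_iz_i\) as a convex combination of points \(z_i\in Z_c\), with corresponding points \(u_i\). Let \(\nu_\pm\) be finitely supported probability measures on \(K_0\) with means \(y_\pm\). The measures

\[
\omega_\pm=(1-t)\sum_i\alpha_i\delta_{u_i}+t\nu_\pm
\]

have means \(c_\pm=c\pm t(y_+-y_-)/2\in K\). Put \(e_\pm=\int T\,d\omega_\pm-T(c_\pm)\), and add the two instances of (2). Using (1), \(c_++c_-=2c\) and \(u_i-c=t(u_i-z_i)\), we get

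\[
\|e_+\|^2+\|e_-\|^2\le4\Big(2t(1-t)\sum_i\alpha_i\langle\bar F(u_i),u_i-z_i\rangle+2t\eta\Big)\le32t\eta .
\]

Thus \(\|e_+-e_-\|\le8\sqrt{t\eta}\). The terms \(T(u_i)\) cancel in \(e_+-e_-\), so

\[
\Big\|T_{c,t}(y_+-y_-)-\int T\,d\nu_++\int T\,d\nu_-\Big\|\le8\sqrt{\eta/t}.
\]

Finally, \(\|\int T\,d\nu_\pm-T(y_\pm)\|\le2\sqrt\eta\) by Proposition 2. \(\square\)

### 3.2. Linearization of the random mapping.

Let \(X\) be the span of \(K-K\), with the norm \(\|\cdot\|_X\) whose unit ball is \(K-K\). Then \(|v|\le2\|v\|_X\), and the dual norm of a linear function is its oscillation on \(K\). Linear maps on \(X\) are extended by zero on \(X^\perp\). Put

\[
\tau=L^{5/2}\sqrt{\eta m}.
\]

We begin with a linear approximation whose norm is not yet controlled.

**Proposition 4.** *There is a linear map \(A_0:\mathbb R^m\to H\) such that the seminorm*

\[
\Omega(h)=\operatorname{osc}_{y\in K}\langle h,T(y)-A_0y\rangle
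\]

*satisfies \((\mathbb E\,\Omega(\zeta)^2)^{1/2}\lesssim\tau\).*

*Proof.* Regard \(\Phi(h)=\langle h,T(\cdot)\rangle\) as a continuous function on \(K\) modulo constants, with norm \(\operatorname{osc}_K\). Let \(\Delta(h)\) be the least constant \(\Delta\) for this function in Lemma 2.2. The vectors in (3) depend in a Lipschitz way on \(2m+1\) bounded parameters. Hence \(\|\Delta\|_2\lesssim\sqrt{\eta mL}\) by Proposition 1(i).

Let \(f(h)\in X^*\) be a best approximation to \(\Phi(h)\). Taking the one of least Euclidean norm makes \(f\) measurable, and it has linear growth. By Lemma 2.2, the error \(e=\Phi-f\) satisfies \(\|e\|_2\lesssim L^{3/2}\sqrt{\eta m}\).

Since \(\Phi\) is linear in \(h\), we have \(Q\Phi=\Phi\), and so \(f-Qf=Qe-e\). Also \((Q-\Pi)\Pi f=0\). Thus

\[
f-\Pi f=(Qe-e)+(Q-\Pi)(f-\Pi f).
\]

Lemma 2.1 gives \(\|f-\Pi f\|_2\le2(M+1)\|e\|_2\), whence \(\|\Phi-\Pi f\|_2\lesssim\tau\). Define \(A_0\) by \(\langle h,A_0y\rangle=(\Pi f(h))(y)\). \(\square\)

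A linear map \(A:\mathbb R^m\to H\) is the same as a family of \(m\times m\) matrices \(A(\xi)\). Let \(\mathcal A\) be the compact convex set of those maps with \(\|A(\xi)\|\le1\) for every \(\xi\). For a linear map \(U:H\to X\), put

\[
\sigma(U)=\max_{A\in\mathcal A}\operatorname{tr}(AU).
\]

If \(\Psi:\mathbb R^m\to H\) and \(v\mapsto\Psi(v)(\xi)\) is \(b\)-Lipschitz for every \(\xi\), then

\[
\mathbb E\langle\zeta,\Psi(U\zeta)\rangle\le b\,\sigma(U).\tag{5}
\]

Indeed, for smooth \(\Psi\), Gaussian integration by parts turns the left side into \(\operatorname{tr}(AU)\) with \(A=\mathbb E\,D\Psi(U\zeta)\in b\mathcal A\). The general case follows by mollification.

The following estimate is the dual form of the linearization theorem.

**Proposition 5.** *If \(U:H\to X\) is linear and \(\mathbb E\|U\zeta\|_X^2\le\frac14\), then*

\[
\operatorname{tr}(A_0U)\le\kappa_1L^2(\sigma(U)+\tau)
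\]

*with an absolute constant \(\kappa_1\).*

*Proof.* For a subspace \(V\subset H\), let \(\zeta_V\) be the orthogonal projection of \(\zeta\) onto \(V\). Jensen's inequality gives

\[
\mathbb E\|U\zeta_V\|_X^2\le\tfrac14,\qquad \mathbb E\,\Omega(\zeta_V)^2\lesssim\tau^2 .\tag{6}
\]

Since \(\mathbb E|U\zeta|^2\le1\), the Euclidean singular values of \(U\) are at most one. Split \((\ker U)^\perp\), whose dimension is at most \(m\), into spectral subspaces of \(U^*U\). One of them, \(W_0\), corresponds to the singular values at most \(\sqrt{\eta/m}\). Each of the other \(O(L)\) subspaces corresponds to singular values in an interval \((s/2,s]\). Then \(\operatorname{tr}(A_0U)\) is the sum of the traces on these subspaces of the quadratic form

\[
q(h)=\langle h,A_0Uh\rangle .
\]

Write \(Uh=\|Uh\|_X(y_+-y_-)\) with \(y_\pm\in K\). As \(T\) is \(1\)-Lipschitz,

\[
q(h)\le\|h\|\,|Uh|+\|Uh\|_X\,\Omega(h).
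\]

By (6), the trace on \(W_0\) is \(\mathbb Eq(\zeta_{W_0})\lesssim\sqrt{\eta m}+\tau\lesssim\tau\).

Now let \(W\) be one of the other subspaces, and let \(\lambda_1\ge\lambda_2\ge\cdots\) be the eigenvalues of \(q\) on \(W\). We claim that

\[
k\lambda_k\lesssim\sigma(U)+\tau .\tag{7}
\]

Dividing by \(k\), and summing over \(k\le m\) and over the subspaces, will prove the proposition.

We may assume \(\lambda_k>0\). Let \(V\subset W\) be spanned by the first \(k\) eigenvectors. By (6), \(U\zeta_V\in K-K\) with probability at least \(\frac34\). On this event choose measurably \(y_\pm\in K\) with \(U\zeta_V=y_+-y_-\). Apply Proposition 3 to the conditional law of their midpoint, with

\[
t=\frac k{2m}.
\]

The set

\[
S=\{h\in V:\ Uh=y_+-y_-\text{ for some }y_\pm\in K\text{ with }(y_++y_-)/2\in K_c\}
\]

is compact and convex, and it contains zero. Its Gaussian measure in \(V\) is at least \(\frac38e^{-3k/2}\ge e^{-3k}\). Let \(p:V\to S\) be the metric projection, and let \(J\) be as in Lemma 2.3. Since \(J\) is symmetric positive semidefinite and \(q(h)\ge\lambda_k\|h\|^2\) on \(V\),

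\[
\mathbb E\langle\zeta_V,A_0Up(\zeta_V)\rangle\ge\lambda_k\operatorname{tr}J\gtrsim k\lambda_k .\tag{8}
\]

On the other hand, (4) and the definition of \(\Omega\) give

\[
\langle\zeta_V,A_0Up(\zeta_V)\rangle\le\langle\zeta_V,T_{c,t}(Up(\zeta_V))\rangle+12\sqrt{\eta/t}\,\|\zeta_V\|+\Omega(\zeta_V).\tag{9}
\]

Since \(\sqrt{\eta/t}\,\sqrt k=\sqrt{2\eta m}\), the last two terms have expectation \(O(\tau)\).

Because \(W\) is a spectral subspace, there is a linear map \(B:\mathbb R^m\to V\) with \(\|B\|\le2/s\) such that \(BU\) is the orthogonal projection onto \(V\). Set \(\Psi(v)=T_{c,t}(Up(Bv))\). The map \(U\) has norm at most \(s\) on \(V\), so every realization of \(\Psi\) is \(2\)-Lipschitz. Also \(\Psi(U\zeta)=T_{c,t}(Up(\zeta_V))\) is independent of \(\zeta-\zeta_V\). By (5), the first term on the right of (9) has expectation

\[
\mathbb E\langle\zeta,\Psi(U\zeta)\rangle\le2\sigma(U).
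\]

Together with (8), this proves (7). \(\square\)

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and \(\xi\) is finitely supported. Fix \(x\) and \(0<\eta\le4\), and let \(T\), \(K\) and \(L\) be as above. Then there are matrices \(A(\xi)\) such that*

\[
\|A(\xi)\|\lesssim L^2\quad\text{for every }\xi,\qquad
\mathbb E\operatorname{osc}_{y\in K}\langle\zeta,T(y)-Ay\rangle\lesssim L^{11/2}\sqrt{\eta m}.
\]

*Proof.* Let \(\mathcal U\) be the convex set of linear maps \(\Pi v\), where \(v:H\to K-K\) is measurable. For every linear \(A\),

\[
\mathbb E\operatorname{osc}_{y\in K}\langle\zeta,(A_0-A)y\rangle
=\sup_v\mathbb E\langle\zeta,(A_0-A)v(\zeta)\rangle
=\sup_{U\in\mathcal U}\operatorname{tr}((A_0-A)U).
\]

By the minimax theorem, the minimum of this quantity over \(A\in\kappa_1L^2\mathcal A\) equals

\[
\sup_{U\in\mathcal U}\big[\operatorname{tr}(A_0U)-\kappa_1L^2\sigma(U)\big].
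\]

For \(U\in\mathcal U\), Lemma 2.1 shows that Proposition 5 applies to \(U/(2M+2)\). The supremum is therefore at most \(\kappa_1L^2(2M+2)\tau\lesssim L^{11/2}\sqrt{\eta m}\). Adding the error from Proposition 4 completes the proof. \(\square\)

### 3.3. Convergence of feasible sets of the SAA problem.

We return to an arbitrary distribution of \(\xi\) and prove the main result.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds. Let \(0<\varepsilon\le\frac12\), \(0<\beta<1\) and \(L_\varepsilon=\log(16m/\varepsilon)\). There is an absolute constant \(\kappa\) such that, if*

\[
N\ge\kappa\left(\frac{mL_\varepsilon^{13}}\varepsilon+\frac{L_\varepsilon^5+n\log(1/\varepsilon)+\log(1/\beta)}{\varepsilon^2}\right),\tag{10}
\]

*then with probability at least \(1-\beta\),*

\[
|\hat F^N(x,y)-\bar F(x,y)|\le\tfrac14\big(\varepsilon+\theta(x,y)\big)\qquad\text{for all }(x,y)\in\mathbb B_n\times\Gamma .\tag{11}
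\]

*On this event \(\theta\le2\theta_N+\varepsilon\) and \(\theta_N\le2\theta+\varepsilon\) on \(\mathbb B_n\times\Gamma\). In particular, for every \(x\), every sampled equilibrium has true gap at most \(\varepsilon\), and every true equilibrium has sampled gap at most \(\varepsilon\).*

*Proof.* First let \(\xi\) be finitely supported, and fix \(x\) and \(\eta\in[\varepsilon,4]\). Then \(L\le L_\varepsilon\). Choose an \(\eta/200\)-net \(K_1\subset K_0\) with \(\log|K_1|\lesssim mL\), and fix \(y_0\in K_1\). With \(A\) from Theorem 3.1, write

\[
F(y,\xi)=F(y_0,\xi)+A(\xi)(y-y_0)+R(y,\xi).
\]

By (A3) and Proposition 1(v), the first two terms have expected uniform sampling error \(O(L^{5/2}/\sqrt N)\).

For the remainder, put \(w=L^{11/2}\sqrt{\eta m}\). Proposition 1(ii) provides subsets of \(K_1\), indexed by \(j\ge0\), that have at most \(2^{2^j}\) points and are \(\kappa w2^{-j/2}\)-dense for the distance \(\|R(y,\cdot)-R(y',\cdot)\|\). We start with \(\{y_0\}\) and stop with all of \(K_1\), at an index \(j_*\) with \(2^{j_*}\lesssim mL\).

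Since \(R(y_0,\cdot)=0\), each \(R(y,\cdot)\) is the sum of its increments along nearest points in consecutive subsets. At level \(j\) there are at most \(2^{2^{j+1}}\) increments. Each has norm \(O(w2^{-j/2})\) in \(H\) and is bounded by \(O(L^2)\) for every \(\xi\). By Proposition 1(iv) and a union bound, their largest sampling error has expectation

\[
O\big(w/\sqrt N+L^22^j/N\big).
\]

Summing over the \(O(L)\) levels gives

\[
\mathbb E\max_{K_1}|\hat F^N-\bar F|\lesssim\frac{L^{5/2}}{\sqrt N}+L^{13/2}\sqrt{\frac{\eta m}N}+\frac{L^3m}N .
\]

By (10), the left side is at most \(\eta/100\). Passing from \(K_1\) to \(K_0\) adds at most \(\eta/100\). Changing one sample changes the maximum by at most \(2/N\), so the bounded differences inequality yields

\[
\mathbb P\Big(\max_{K_0}|\hat F^N-\bar F|>\eta/16\Big)\le\exp(-N\eta^2/1250).\tag{12}
\]

Apply (12) at all points \(x'\) of an \(\varepsilon/100\)-net of \(\mathbb B_n\) with at most \((300/\varepsilon)^n\) points, and to all \(\eta=2^j\varepsilon\le4\), \(j\ge0\). By (10), the total exceptional probability is at most \(\beta\).

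Outside the exceptional event, take any \((x,y)\) and a nearest \(x'\). Since \(\theta\le2\), there is a smallest listed \(\eta\ge\theta(x',y)\). As \(\theta\) is \(2\)-Lipschitz in \(x\), this value satisfies \(\eta\le\varepsilon+2\theta(x,y)\). Hence

\[
|\hat F^N(x,y)-\bar F(x,y)|\le\frac{\varepsilon+2\theta(x,y)}{16}+\frac\varepsilon{50}.\tag{13}
\]

Now let the distribution be arbitrary. By the Arzelà–Ascoli theorem, there is a measurable, finitely valued map \(\xi\mapsto\xi'\) with \(|F(\cdot,\cdot,\xi)-F(\cdot,\cdot,\xi')|\le\varepsilon/100\) on \(\mathbb B_n\times\mathbb B_m\). This replacement changes \(\bar F\) and \(\hat F^N\) by at most \(\varepsilon/100\), and \(\theta\) by at most \(\varepsilon/50\). So (13) for \(\xi'\) implies (11) for \(\xi\).

Finally, \(\operatorname{diam}\Gamma\le2\) and (11) give \(|\theta_N-\theta|\le(\varepsilon+\theta)/2\). This implies the remaining assertions. \(\square\)

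**Corollary 1.** *Let \(f(u,v,\xi)\) be integrable in \(\xi\), and differentiable and convex-concave in \((u,v)\) on the whole space. Suppose that \(F=(\nabla_uf,-\nabla_vf)\) and \(\Gamma=\Gamma_1\times\Gamma_2\) satisfy Assumption 3.1 with \(n=0\). Under (10), with probability at least \(1-\beta\), every saddle point on \(\Gamma\) of the sample average has true duality gap at most \(\varepsilon\).*

*Proof.* For \(y=(u,v)\) and \(y'=(u',v')\) in \(\Gamma\), convexity and concavity give

\[
\mathbb Ef(u,v',\xi)-\mathbb Ef(u',v,\xi)\le\langle\bar F(y),y-y'\rangle\le\theta(y).
\]

A sampled saddle point has \(\theta_N(y)=0\), so Theorem 3.2 applies. \(\square\)

Affine constraints may also be sampled, provided their multipliers are bounded. Let \(\mathcal K=\mathbb R_-^q\times\{0\}^{p-q}\) and \(g(y,\xi)=D(\xi)y-b(\xi)\), with \(\|D(\xi)\|\le1\) and \(|b(\xi)|\le1\). Write \(\bar g\) for the expectation of \(g\), and \(\hat g^N,\hat D^N\) for the sample averages.

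**Corollary 2.** *Suppose that Assumption 3.1 holds, and let \(r>0\). Let \(N\) satisfy (10) with \(m+p\) in place of \(m\) and a constant depending only on \(r\). Then with probability at least \(1-\beta\), every \((x,y,\lambda)\) with \(x\in\mathbb B_n\), \(y\in\Gamma\), \(|\lambda|\le r\) and*

\[
0\in\hat F^N(x,y)+(\hat D^N)^T\lambda+\mathcal N_\Gamma(y),\qquad \lambda\in\mathcal N_{\mathcal K}(\hat g^N(y))
\]

*satisfies \(d(\bar g(y),\mathcal K)\le\varepsilon\), and \(\langle\bar F(x,y),y-z\rangle\le\varepsilon\) for all \(z\in\Gamma\) with \(\bar g(z)\in\mathcal K\). Here \(\mathcal N\) denotes the normal cone.*

*Proof.* The mapping \((F+D^T\lambda,-g)\) is Lipschitz and monotone in \((y,\lambda)\) on \(\mathbb R^{m+p}\). The given pair solves its sampled variational inequality on \(\Gamma\times(\mathcal K^\circ\cap(r+1)\mathbb B_p)\), where \(\mathcal K^\circ\) is the polar cone. After rescaling, Theorem 3.2 gives

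\[
\langle\bar F(x,y),y-z\rangle-\langle\lambda,\bar g(z)\rangle+(r+1)\,d(\bar g(y),\mathcal K)\le\varepsilon\qquad(z\in\Gamma).
\]

The first assertion follows by taking \(z=y\), since \(\langle\lambda,\bar g(y)\rangle\le r\,d(\bar g(y),\mathcal K)\). The second follows because \(\langle\lambda,\bar g(z)\rangle\le0\) when \(\bar g(z)\in\mathcal K\). \(\square\)

### 3.4. Convergence of Pareto fronts and optimal solutions.

Sampling can remove equilibria when they are not unique, so we solve the sampled constraint with tolerance \(\varepsilon\). Put

\[
\Xi_N=\{(x,y)\in C:y\in\Gamma,\ \theta_N(x,y)\le\varepsilon\},\qquad
\Xi(\eta)=\{(x,y)\in C:y\in\Gamma,\ \theta^*(x,y)\le\eta\}.
\]

As \(\eta\downarrow0\), the compact sets \(\Xi(\eta)\) decrease to the feasible set \(\Xi(0)\) of (P). For a weight \(\mu\) in the unit simplex of \(\mathbb R^l\), let \(v_\mu(\eta)=\min_{\Xi(\eta)}\langle\mu,\bar\phi\rangle\). Vector inequalities are componentwise, and \(\mathbf 1=(1,\dots,1)\).

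**Assumption 3.2.** The set \(C\subset\mathbb B_n\times\mathbb B_m\) is closed and convex, and \(\Xi(0)\ne\emptyset\). Each \(\phi_i\) is measurable in \(\xi\), is convex in \(y\), and satisfies the bounds (A2) and (A3).

Parts (i) and (ii) below place the sampled Pareto front between the true front and the front of a slightly relaxed true problem.

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold. Let \(N\) satisfy (10) with \(n+l\) in place of \(n\) and a sufficiently large absolute constant. With probability at least \(1-\beta\), the following assertions hold.*

(i) *For every \((x,y)\in\Xi(0)\) there is \((x',y')\in\Xi_N\) with \(\hat\phi^N(x',y')\le\bar\phi(x,y)+2\varepsilon\mathbf 1\).*

(ii) *For every \((x,y)\in\Xi_N\) there is \((x',y')\in\Xi(7\varepsilon)\) with \(\bar\phi(x',y')\le\hat\phi^N(x,y)+5\varepsilon\mathbf 1\).*

(iii) *For every weight \(\mu\), every minimizer \((x,y)\) of \(\langle\mu,\hat\phi^N\rangle\) on \(\Xi_N\) satisfies \(\theta(x,y)\le3\varepsilon\) and*

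\[
\langle\mu,\bar\phi(x,y)\rangle\le v_\mu(0)+\big[v_\mu(0)-v_\mu(7\varepsilon)\big]+\kappa\varepsilon .
\]

*Proof.* We use four events, each of which has probability at least \(1-\beta/4\) by the choice of \(N\). The first is (11). It gives \(\Xi(0)\subset\Xi_N\), and \(\theta\le3\varepsilon\) on \(\Xi_N\).

(i) Choose at most \((3/\varepsilon)^l\) points of \(\Xi(0)\) whose images are \(\varepsilon\)-dense in \(\bar\phi(\Xi(0))\) for the maximum norm. The second event, supplied by Hoeffding's inequality, is that \(\hat\phi^N\le\bar\phi+\varepsilon\mathbf 1\) at all these points. This proves (i).

(ii) Take an \(\varepsilon\)-net of \(\mathbb B_n\) and an \(\varepsilon\)-net of the simplex in the \(\ell_1\) norm. For \(a\) in the first net, define the compact convex set

\[
Y_a=\{y\in\Gamma:\ \theta^*(a,y)\le5\varepsilon,\ (x,y)\in C\text{ for some }x\text{ with }|x-a|\le\varepsilon\}.
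\]

Empty sets are discarded. If \((x,y)\in\Xi_N\) and \(|x-a|\le\varepsilon\), then \(y\in Y_a\).

We now use the tangent plane argument of [2]. For \(\mu\) in the second net, put \(\psi(y,\xi)=\langle\mu,\phi(a,y,\xi)\rangle\), and let \(y_*\) minimize \(\bar\psi\) on \(Y_a\). Expectation and convex subdifferentiation commute [14]. So there is a measurable \(s(\xi)\in\partial_y\psi(y_*,\xi)\), with \(|s|\le1\), such that \(\langle\mathbb Es,y-y_*\rangle\ge0\) on \(Y_a\). Put

\[
b(y,\xi)=\psi(y,\xi)-\psi(y_*,\xi)-\langle s(\xi),y-y_*\rangle\in[0,4].
\]

Apply Proposition 1(iv) to \(\psi(y_*,\xi)\) and \(s(\xi)\). This gives the third event: for all \(a,\mu\) in the nets and all \(y\in Y_a\),

\[
\hat\psi^N(y)\ge\bar\psi(y_*)+\langle\mathbb Es,y-y_*\rangle+\hat b^N(y)-\varepsilon .\tag{14}
\]

It follows that \(\langle\mu,\hat\phi^N(a,y)\rangle+3\varepsilon\ge\min_{Y_a}\langle\mu,\bar\phi(a,\cdot)\rangle\) for every \(\mu\) in the simplex. The set \(\bar\phi(a,Y_a)+\mathbb R^l_+\) is closed and convex. By separation, some \(y'\in Y_a\) satisfies \(\bar\phi(a,y')\le\hat\phi^N(a,y)+3\varepsilon\mathbf 1\). Choose \(x'\) with \((x',y')\in C\) and \(|x'-a|\le\varepsilon\). The Lipschitz bounds give (ii).

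(iii) For fixed \(y\), the multiplicative Chernoff bound gives \(\bar b(y)\le2\hat b^N(y)+2\varepsilon\) except with probability \(e^{-N\varepsilon/16}\). Taking \(\varepsilon\)-nets in \(y\) gives the fourth event: \(\bar b\le2\hat b^N+\kappa\varepsilon\) on \(Y_a\), for all \(a,\mu\) in the nets. With (14), this yields

\[
\bar\psi(y)\le2\hat\psi^N(y)-\bar\psi(y_*)+\kappa\varepsilon\qquad(y\in Y_a).
\]

Also \(\bar\psi(y_*)\ge v_\mu(7\varepsilon)-\varepsilon\). Passing from the nets to arbitrary \(x\) and \(\mu\), we obtain

\[
\langle\mu,\bar\phi\rangle\le2\langle\mu,\hat\phi^N\rangle-v_\mu(7\varepsilon)+\kappa\varepsilon\quad\text{on }\Xi_N .
\]

By (i), the minimum of \(\langle\mu,\hat\phi^N\rangle\) on \(\Xi_N\) is at most \(v_\mu(0)+2\varepsilon\). This proves (iii). \(\square\)

**Remark.** The bracket in (iii) is deterministic and tends to zero with \(\varepsilon\), at a speed that depends on the problem. Likewise, turning a small gap into a rate for the distance to the solution set requires an error bound, which we have not assumed. The powers of the logarithm in (10) are not claimed to be optimal.

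## 4. Examples.

Examples 1 and 2 show that, for a sufficiently small fixed \(\beta\), the sample size (10) is optimal up to logarithmic factors. Example 3 shows that two of the hypotheses cannot be dropped. The constructions adapt those of Feldman [4].

Throughout, \(\varepsilon\) is smaller than an absolute constant, and \(c_0>0\) is a sufficiently small absolute constant. Let \(\mathcal V_k\) be a set of at least \(e^{k/\kappa}\) unit vectors in \(\mathbb R^k\) with pairwise inner products at most \(\frac12\). For \(k=0\), take the single point of \(\mathbb R^0\). The vector \(\xi=(\xi_v)\) has independent Bernoulli coordinates indexed by such a set, with sample means \(\hat\xi_v\). For fair coordinates we use the standard binomial estimate

\[
\mathbb P(\hat\xi_v\le\tfrac12-s)\ge\kappa^{-1}e^{-\kappa Ns^2}\qquad(0\le s\le\tfrac14).\tag{15}
\]

**Example 1.** Let \(\Gamma=\mathbb B_m\) and \(\mathbb P(\xi_v=1)=8\varepsilon\) for \(v\in\mathcal V_m\). Put

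\[
D_\xi=\{y:\langle v,y\rangle\le\tfrac12\text{ whenever }\xi_v=1\},\qquad F(x,y,\xi)=y-\operatorname{proj}_{D_\xi}y .
\]

Assumption 3.1 holds, since \(D_\xi\) is closed, convex and contains zero. If \(\xi_v=0\), then \(F(x,v,\xi)=0\). If \(\xi_v=1\), then \(\langle F(x,v,\xi),v\rangle\ge d(v,D_\xi)^2\ge\frac14\). Hence \(\theta(x,v)\ge2\varepsilon\) for every \(v\).

The events \(\hat\xi_v=0\) are independent, and each has probability at least \(e^{-16\varepsilon N}\). If \(N\le c_0m/\varepsilon\), one of them occurs with probability at least \(\frac12\). The corresponding \(v\) is an exact sampled equilibrium with true gap greater than \(\varepsilon\).

**Example 2.** Let \(\Gamma=[-e_1,e_1]\), and let \(\xi_v\), \(v\in\mathcal V_n\), be fair. Put

\[
F(x,y,\xi)=\Big(\varepsilon+\sum_v(2\xi_v-1)\big(\tfrac12-|x-v|\big)_+\Big)e_1 .
\]

The summands are nonzero on disjoint balls, so Assumption 3.1 holds. Since \(\bar F=\varepsilon e_1\), we have \(\theta(x,e_1)=2\varepsilon\) for every \(x\).

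If \(N\le c_0(n+1)/\varepsilon^2\), then by (15), with probability at least \(c_0\), some \(v\) has \(\hat\xi_v\le\frac12-\varepsilon\). At \(x=v\), the point \(e_1\) is then an exact sampled equilibrium with true gap greater than \(\varepsilon\).

**Example 3.** Let \(\xi_v\), \(v\in\mathcal V_m\), be fair, and let \(\chi(s)=(s-\frac78)_+^4\). Put

\[
g(y,\xi)=\sum_v\xi_v\chi(\langle v,y\rangle)-\tfrac12\chi(1)+2\varepsilon .
\]

On \(\mathbb B_m\) at most one summand is nonzero, because \(|v+v'|\le\sqrt3<\frac74\) for \(v\ne v'\). Thus \(g\) is convex, and on \(\mathbb B_m\) its gradient and Hessian have norm at most one. Slater's condition holds at zero with an absolute margin. Also \(\bar g(v)=2\varepsilon\) for every \(v\). If \(N\le c_0m/\varepsilon^2\), then by (15), with probability at least \(c_0\), some \(v\) has \(\hat g^N(v)\le0\).

First take \(F=0\) and \(\Gamma=\{y\in\mathbb B_m:\bar g(y)\le0\}\), and sample this set as in [10]. The point \(v\) is a sampled equilibrium at distance at least \(2\varepsilon\) from \(\Gamma\). So one smooth convex sampled constraint forces order \(m/\varepsilon^2\) samples, in contrast with Corollary 2.

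Next take the known set \(\mathbb B_m\times[0,1]\) and

\[
F((y,\lambda),\xi)=(\lambda\nabla g(y,\xi),-g(y,\xi)).
\]

This mapping is bounded, Lipschitz and monotone on that set. The point \((v,0)\) is a sampled equilibrium whose true gap is at least \(2\varepsilon\). Rescaling into the unit ball changes only constants. Hence Theorem 3.2 fails if (A1)–(A3) are required only on the feasible set.

## REFERENCES

[1] R. Bassily, C. Guzmán and M. Menart, Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap, *Conference on Learning Theory*, 2023.

[2] D. Carmon, R. Livni and A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, *International Conference on Artificial Intelligence and Statistics*, 2024.

[3] P. W. Cholewa, Remarks on the stability of functional equations, *Aequationes Math.*, **27** (1984), 76–86.

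[4] V. Feldman, Generalization of ERM in stochastic convex optimization: The dimension strikes back, *Advances in Neural Information Processing Systems*, 2016.

[5] J. Fliege and H. Xu, Stochastic multiobjective optimization: Sample average approximation and applications, *J. Optim. Theory Appl.*, **151** (2011), 135–162.

[6] D. H. Hyers and S. M. Ulam, Approximately convex functions, *Proc. Amer. Math. Soc.*, **3** (1952), 821–828.

[7] Y. Ji, G. Lan and J. Zhu, Computation of strong solutions to stochastic variational inequalities, arXiv:2609.04188, 2026.

[8] N. J. Kalton and N. T. Peck, Twisted sums of sequence spaces and the three space problem, *Trans. Amer. Math. Soc.*, **255** (1979), 1–30.

[9] Y. Li, L. Wang and X. Chen, An adaptive projected-gradient algorithm for sample-average approximations of stochastic multi-objective optimization, arXiv:2609.02722, 2026.

[10] L. Pang, F. Meng and J. Wang, Asymptotic convergence of stationary points of stochastic multiobjective programs with parametric variational inequality constraint via SAA approach, *J. Ind. Manag. Optim.*, **15** (2019).

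[11] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.*, **22** (1994), 1679–1706.

[12] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[13] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, Stochastic convex optimization, *Conference on Learning Theory*, 2009.

[14] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, 2009.

[15] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.*, **12** (2012), 389–434.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] H. Xu, Sample average approximation methods for a class of stochastic variational inequality problems, *Asia-Pac. J. Oper. Res.*, **27** (2010), 103–119.

[18] E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in *Contributions to Nonlinear Functional Analysis*, Academic Press, 1971, 237–424.

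[19] J. Zhang, M. Hong, M. Wang and S. Zhang, Generalization bounds for stochastic saddle point problems, *International Conference on Artificial Intelligence and Statistics*, 2021.
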